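# How Topology Determines the Storage Capacity of Undirected Threshold Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of threshold units are a standard model of associative memory. Their capacity is the number of random configurations that suitable weights can turn into fixed points. On a directed graph of in-degree $d$, the capacity is $2d$ whatever the graph. On an undirected graph every weight serves two vertices, and the sparse case has rested on a non-rigorous replica calculation since 1989. We determine the capacity of every homogeneous family of undirected graphs whose degree $d$ exceeds all powers of $\log n$. The topology enters through a single quantity, the value of a least-squares problem. For graphs of small codegree the capacity is about $1.278d$, which proves the symmetric, zero-margin prediction of Gardner, Gutfreund and Yekutieli. For bidirectional associative memories it is about $1.20d$. For every homogeneous family it lies strictly between $d$ and $2d$.

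## 1 Introduction

A threshold dynamical system consists of a graph, a weight on each edge and a threshold at each vertex. Such systems model both social contagion and associative memory [8, 12]. In the second role, learning means choosing weights so that given configurations become fixed points.

On a directed graph, each vertex chooses its incoming weights alone, and Cover's theorem [3] gives two random configurations per neighbor. Energy-based memories need undirected graphs, where all vertices are coupled through shared weights. Gardner, Gutfreund and Yekutieli [6] treated sparse undirected networks by the replica method. Their calculation gives about $1.28$ configurations per neighbor. We know of no proof of this value, and of no result describing how the capacity changes with the graph.

**Problem description.** We are given an undirected graph of degree about $d$ and about $\alpha d$ random configurations. We ask: *(i) For which $\alpha$ is some threshold system on this graph consistent with all of them? (ii) Which feature of the topology decides the answer?*

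Our formulation follows the work of Qiu et al. [17], who study the learning of threshold systems through a consistency problem. They complete a nearly consistent undirected network by adding a matching. Each new edge then only has to suit its two endpoints, and different choices do not interfere. Our completion step for weighted networks is loosely analogous. Stars replace the matching edges, and the independence of the data at their centers replaces disjointness. **The contributions are as follows.**

1. **A formula for the capacity.** For every homogeneous family, we define a threshold $\alpha_c$ by comparing a least-squares value with an explicit function. Above it, no consistent system exists (Theorem 3.3).

2. **Exact storage below the threshold.** Below $\alpha_c$, we construct a nearly consistent network and complete it to one with no errors (Theorem 4.3).

3. **Special classes.** We obtain $\alpha_c\approx1.278$ for graphs of small codegree and $\alpha_c\approx1.20$ for complete bipartite graphs. No homogeneous family has a larger threshold than cliques (Theorem 5.2).

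**Related work.** Gardner [5] computed the capacity of directed networks with a margin. Theumann [19] studied symmetric weights on connected networks by an approximate diagrammatic calculation. For the complete graph, Hillar et al. [7] record the bounds $1\le\alpha_c\le2$ and experiments placing the value between $1.5$ and $1.7$. Our subject is other topologies, and the complete graph appears only as the extreme case.

Several of our tools adapt known ones:

- The Fourier calculus follows Jones and Pesenti [9], with a norm resembling the generalized influences of [10].
- The iteration in Lemma 3.2 is a form of orthogonal message passing [14], analyzed as in Bolthausen [1]. The universality theorem of [4] does not cover our operator.
- Correction in rounds appears in Kim and Roche [11].
- Lemma 4.2 is a one-sided version of Kashin representations [13].

## 2 Preliminaries

### 2.1 Threshold Dynamical Systems

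Let $G=(V,E)$ be a simple graph with $n$ vertices and neighborhoods $N(i)$. A **threshold system** on $G$ has real weights $J_{ij}=J_{ji}$ on the edges and real thresholds $\theta_i$. From a configuration $x\in\{\pm1\}^V$, vertex $i$ moves to $+1$ if $\sum_{j\in N(i)}J_{ij}x_j\ge\theta_i$, and to $-1$ otherwise.

**Homogeneous graphs.** For a connected rooted graph $F$, let $\mathrm{inj}_i(F)$ count the injective homomorphisms $F\to G$ that send the root to $i$. A sequence of graphs with parameter $d\to\infty$ is **homogeneous**, with **profile** $\pi$, if for every $F$
$$\mathrm{inj}_i(F)/d^{|V(F)|-1}\to\pi(F)\quad\text{uniformly in } i,$$
and $\pi(\text{edge})=1$. Examples include:

- graphs with all degrees $(1+o(1))d$ and all codegrees $o(d)$, for which $\pi$ is $1$ on trees and $0$ otherwise;
- dense Erdős–Rényi graphs, cliques and $K_{d,d}$;
- a subsequence of any sequence of vertex-transitive graphs of growing degree.

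Unless stated otherwise, we assume $\log n=d^{o(1)}$. An event holds **with overwhelming probability** (w.o.p.) if it fails with probability at most $\exp(-d^c)$ for some $c>0$. Union bounds over $n^{O(1)}$ such events are therefore allowed.

### 2.2 The Storage Problem

Let $\xi_{i\mu}$, for $i\in V$ and $\mu\in[p]$, be independent uniform signs, where $p/d\to\alpha$. A system is **consistent** if each configuration $(\xi_{i\mu})_{i\in V}$ is a fixed point. Define the **stabilities**
$$y_{i\mu}=\xi_{i\mu}\Big(\sum_{j\in N(i)}J_{ij}\xi_{j\mu}-\theta_i\Big).$$
Lowering the thresholds slightly removes ties. Hence a consistent system exists iff all stabilities can be made positive, and linear programming then finds one.

**The threshold.** For $\alpha>1$, let
$$\rho(\alpha)=1-\lim\ \frac1{np}\,\mathbb E\min_{J\in\mathbb R^E}\sum_{i,\mu}\Big(\xi_{i\mu}-\sum_{j\in N(i)}J_{ij}\xi_{j\mu}\Big)^2 .$$
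The limit exists by Lemma 3.2. Averaging over subsets of the configurations shows that $\rho$ is nonincreasing. If symmetry is dropped, each vertex projects its random signs onto an independent subspace of dimension at most $|N(i)|$. Hence $\rho(\alpha)\le1/\alpha$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put
$$\delta=\frac1{2\alpha},\qquad \Phi(a)=1-\delta,\qquad \rho_c(\alpha)=\delta+\frac{a\,\delta(1-\delta)}{\varphi(a)},$$
$$\alpha_c=\sup\{\alpha>1:\ \rho(\alpha)>\rho_c(\alpha)\}.\tag{1}$$
The set in (1) is nonempty by Lemma 5.1. For a standard normal $Z$,
$$\frac{\rho_c}{1-\rho_c}=\frac{\mathbb E[Z+a\mid Z>-a]}{\mathbb E[Z-a\mid Z>a]},$$
which increases strictly with $a$. So $\rho>\rho_c$ on $(1,\alpha_c)$, and $\rho<\rho_c$ beyond $\alpha_c$.

**Notation.** Entrywise products are written $\circ$. Inequalities, absolute values and positive parts of vectors are also entrywise. For $y\in\mathbb R^p$, let $\|y\|_{(q)}=p^{-1/q}\|y\|_q$. Constants $c,C,K$ never depend on $n$ or $d$.

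### 2.3 Probabilistic Tools

We use the following published results.

- **Hypercontractivity [16].** A polynomial $F$ of degree at most $k$ in uniform signs satisfies $\|F\|_{L^4}\le3^{k/2}\|F\|_{L^2}$. Also $\Pr(|F|>u\|F\|_{L^2})\le\exp(-c_ku^{2/k})$ for $u\ge C_k$.
- **Singular values [18].** An $n_1\times n_2$ matrix of independent uniform signs has norm at most $C\sqrt{n_1+n_2}$, except with probability $e^{-c(n_1+n_2)}$. If $n_1\ge n_2$, its least singular value exceeds $\epsilon(\sqrt{n_1}-\sqrt{n_2-1})$, except with probability $(C\epsilon)^{n_1-n_2+1}+e^{-cn_1}$.
- **Talagrand's inequality [15].** Let $S$ be a sum of independent centered random vectors of norm at most $b$. Let $\sigma^2$ be the largest variance of $\ell(S)$ over linear functionals $\ell$ of norm one. Then $\|S\|\le C(\mathbb E\|S\|+\sigma\sqrt u+bu)$, except with probability $e^{-u}$.

> **Lemma 2.1.** Let $H$ be an $n_1\times n_2$ matrix of independent uniform signs, with $n_1,n_2=\Theta(d)$. Except with probability $e^{-cd}$, we have $\|H\|\le C\sqrt d$ and, for all $v$:
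>
> (i) $d\|v\|_2\le C\big(\|(Hv)_+\|_1+\sqrt d\,\|v\|_1\big)$;
>
> (ii) $\|Hv\|_1\ge cd\|v\|_2$, provided $\liminf n_1/n_2>1$.

All lemmas are proved in the appendix.

## 3 Consistency and Least Squares

We first build approximate certificates on both sides of $\alpha_c$. We then use one of them to rule out consistent systems.

### 3.1 Approximate Certificates

Define $B:\mathbb R^E\to\mathbb R^{V\times[p]}$ and its adjoint by
$$(BJ)_{i\mu}=d^{-1/2}\sum_{j\in N(i)}J_{ij}\xi_{i\mu}\xi_{j\mu},\qquad (B^*h)_{ij}=d^{-1/2}\sum_\mu(h_{i\mu}+h_{j\mu})\xi_{i\mu}\xi_{j\mu}.$$
Let $T=BB^*$. Thus $Th$ is the array of stabilities for the weights $d^{-1/2}B^*h$ and zero thresholds.

An **expression** is a fixed finite formula built from the all-ones array $1$ by linear combinations, entrywise products and applications of $T$. It can be evaluated on any graph.

> **Lemma 3.1.** For each expression $h$, the mean $\mathbb Eh_{i\mu}$ converges, uniformly in $i$, to a limit $\mathcal E(h)$ that depends only on $\pi$ and $\alpha$. This needs no assumption on $n$. When $\log n=d^{o(1)}$, w.o.p. every vertex $i$ satisfies
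> $$\frac1p\sum_\mu h_{i\mu}=\mathcal E(h)+o(1),\qquad \frac1p\sum_\mu\xi_{i\mu}h_{i\mu}=o(1),$$
> $$\frac1d\sum_{j\in N(i)}(B^*h)_{ij}^2=2\alpha\,\mathcal E(h\circ Th)+o(1).$$

Write $\langle h,h'\rangle_*=\mathcal E(h\circ h')$, and let $\|\cdot\|_*$ be the associated seminorm.

> **Lemma 3.2.** Let $\alpha>1$. The limit $\rho(\alpha)$ exists and depends only on $\pi$ and $\alpha$. For every $\epsilon>0$:
>
> (i) if $\rho>\rho_c$, there are expressions $h,g$ with $\|Th-1-g\circ g\|_*<\epsilon$;
>
> (ii) if $\rho<\rho_c$, there is an expression $\lambda=1+g\circ g$ with $\langle\lambda,T\lambda\rangle_*<\epsilon^2$ and $\|\lambda\|_*\le C$, where $C$ does not depend on $\epsilon$.

**Remark.** In case (i) we have $(1-Th)_+\le|Th-1-g\circ g|$. Applying Lemma 3.1 to the square of the right side gives, w.o.p.,
$$\|(1-(Th)_i)_+\|_{(2)}\le\epsilon\quad\text{for every vertex } i.\tag{2}$$

### 3.2 Inconsistency Above the Threshold

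> **Theorem 3.3.** Let $\alpha>\alpha_c$. W.o.p., the only pair $(J,\theta)$ whose stabilities are all nonnegative is $(0,0)$. In particular, no consistent system exists.

*Proof.* Take $\lambda\ge1$ from Lemma 3.2(ii), and suppose $y\ge0$. Let $v_i$ list the weights at $i$ followed by $-\theta_i$. Then $y_i=H_iv_i$, where the entries $\xi_{i\mu}\xi_{j\mu}$ and $\xi_{i\mu}$ of $H_i$ are independent uniform signs. By Lemma 2.1(ii),
$$\sum_{i,\mu}\lambda_{i\mu}y_{i\mu}\ge\sum_i\|y_i\|_1\ge cd\sum_i\|v_i\|_2 .$$
On the other hand, Cauchy–Schwarz at each vertex and Lemma 3.1 give
$$\sum_{i,\mu}\lambda_{i\mu}y_{i\mu}=\sqrt d\,\langle B^*\lambda,J\rangle-\sum_i\theta_i\sum_\mu\xi_{i\mu}\lambda_{i\mu}\le(\sqrt\alpha\,\epsilon+o(1))\,d\sum_i\|v_i\|_2 .$$
For small $\epsilon$, this forces every $v_i=0$. ∎

## 4 Partially Consistent Networks

Let $1<\alpha<\alpha_c$. The network in (2) may still have a few errors at every vertex. We remove them by holding back a small set of vertices and attaching these in rounds. Each attached vertex chooses weights that satisfy it exactly and that help its neighbors on average.

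**Definitions.** Fix $\gamma>0$ with $\alpha/(1-\gamma)<\alpha_c$, and let $R=\lceil\log_2d\rceil$. Assign each vertex independently to $V_0$ with probability $1-\gamma$, or to $V_t$ with probability $\gamma_t\propto t^{-2}$, for $1\le t\le R$. Then $\gamma_t\ge\gamma/(2t^2)$.

Put $m_t=\gamma_td/2$. By Chernoff's bound, w.o.p. every vertex has between $m_t$ and $4m_t$ neighbors in $V_t$.

A non-root vertex contributes $O(1/d)$ to $\mathrm{inj}_i(F)/d^{|V(F)|-1}$, and these contributions sum to $O(1)$. So the bounded differences inequality applies to the copies of $F$ whose non-root vertices lie in $V_0$. It lets us fix a partition for which $G[V_0]$, and each $G[V_0\cup\{k\}]$, is homogeneous with parameter $(1-\gamma)d$ and profile $\pi$, uniformly in $k$.

Let $\Xi_0$ denote the data on $V_0$. For $k\notin V_0$, put $N_k=N(k)\cap V_0$. Let $\Xi_k$ be the $N_k\times[p]$ submatrix of $\Xi_0$, and let $x_k=(\xi_{k\mu})_\mu$. A star with center $k$ and weights $w\in\mathbb R^{N_k}$ gives $k$ the stabilities $x_k\circ\Xi_k^\top w$. Below, $\mathbb E_x$ averages over uniform $x\in\{\pm1\}^p$.

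> **Lemma 4.1.** For every $\epsilon>0$ there are a constant $K$ and maps $W_k:\{\pm1\}^p\to\mathbb R^{N_k}$, determined by $\Xi_0$ and bounded by $d^{O(1)}$, with the following properties w.o.p., for all $k\notin V_0$ and $i\in V_0$.
>
> (i) The vector $W=W_k(x_k)$ satisfies $\|(1-x_k\circ\Xi_k^\top W)_+\|_{(2)}\le\epsilon$, $\ \|W\|_4^4\le K/d$ and $\|W\|_\infty\le d^{-0.45}$.
>
> (ii) $\sum_{k\in N(i)\setminus V_0}\mathbb E_xW_{ki}(x)^2\le K$. For $i\in N_k$, the vector $\Gamma_{ki}=d\,\mathbb E_x[W_{ki}(x)\,x]$ has $\|\Gamma_{ki}\|_{(4)}\le K$.

> **Lemma 4.2.** There is $C=C(\pi,\alpha,\gamma)$ such that w.o.p. the following hold for all $k\notin V_0$.
>
> (i) For every $b\in\mathbb R^p$, some $w$ has $x_k\circ\Xi_k^\top w\ge b$ and $\|w\|_\infty\le Cd^{-1/2}\|b\|_{(2)}$.
>
> (ii) For every $N_k\times[p]$ matrix $D\ge0$ whose rows have $\|D_i\|_{(2)}\le1$, there is a matrix $A$ with
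> $$\Xi_k\circ A\ge D,\qquad \|A_i\|_{(2)}\le C\ \text{ for all } i,\qquad \sum_{\mu\ne\nu}(\Xi_k^\top A)_{\nu\mu}^2\le Cd^2\ \text{ for all }\nu .$$

We choose a large constant $M$, apply Lemma 4.1 with $\epsilon=M^{-2}$, and finally choose a small constant $e_1$. Constants called $C$ do not depend on $M$ or $e_1$. Those called $K$ do not depend on $e_1$. All thresholds and all unassigned weights are zero.

**Step one.** Use (2) on $G[V_0]$ with accuracy $e_1$. With $\ell_1=1$, this establishes the case $t=1$ of the invariant
$$\|(\ell_t-y_i)_+\|_{(2)}\le e_t:=2^{1-t}e_1\qquad(i\in V_0).\tag{3}$$
Now fix $\Xi_0$. W.o.p. it satisfies (3) and part (ii) of both lemmas. By Markov's inequality, we may also assume that part (i) of both lemmas holds w.o.p. over each $x_k$, conditionally on $\Xi_0$.

**Step two.** At the start of round $t$, let $D=(\ell_t-y)_+/e_t$ on $V_0$. This matrix is independent of the vectors $x_k$ with $k\in V_t$. For each such $k$, apply Lemma 4.2(ii) to the rows of $D$ in $N_k$, obtaining $A=A^{(k)}$. Put
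$$Y_\nu(x)=\sum_{\mu\ne\nu}(\Xi_k^\top A)_{\nu\mu}x_\mu .$$
Call $x$ *acceptable* for $k$ if it satisfies part (i) of both lemmas, $\|Ax\|_\infty\le d^{0.55}$ and $\|Y\|_\infty\le d^{1.05}$. By Hoeffding's inequality, $x_k$ is acceptable w.o.p.

For acceptable $x$, apply Lemma 4.2(i) to
$$b=(|Y|-(M-1)d)_++Md\,\big(1-x\circ\Xi_k^\top W_k(x)\big)_+ ,$$
obtaining $w'(x)$, and set
$$w_k(x)=Ax+Md\,W_k(x)+w'(x).$$
For other $x$, set $w_k(x)=w'(x)=0$. In both cases $\|w_k(x)\|_\infty\le d^{0.6}$ for large $d$.

**Step three.** Attach every $k\in V_t$ to $N_k$ with the weights $(e_t/m_t)\,w_k(x_k)$. Repeat steps two and three for $t=1,\dots,R$.

**Correctness.** We check the centers of the stars first, and then their neighbors.

*Centers.* The diagonal of $\Xi_k^\top A$ is nonnegative, so $x\circ\Xi_k^\top Ax\ge-|Y|$. The choice of $b$ then gives $x\circ\Xi_k^\top w_k(x)\ge d$ for acceptable $x$. So all stabilities at $k$ are positive. Later rounds do not change them.

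*Mean effect on a neighbor.* We use the inequality $(|z|-\tau)_+\le z^2/\tau$. Since $\mathbb E_xY_\nu^4\le Cd^4$, it gives
$$\mathbb E_x\big[\|b\|_{(2)}^2\,;\ x\text{ acceptable}\big]\le Cd^2/M^2 .$$
Hence $\mathbb E_xw_i'(x)^2\le Cd/M^2$. By Bessel's inequality, $\|\mathbb E_x[w'_i(x)x]\|_{(2)}\le C/M$. Unacceptable $x$ change the means of the other two terms by $o(1)$. Therefore
$$\big\|\mathbb E_x[w_{ki}(x)x]-A_i^{(k)}-M\Gamma_{ki}\big\|_{(2)}\le C/M+o(1).\tag{4}$$

*Fluctuations.* Round $t$ adds $e_t\,\xi_i\circ\Delta_i$ to $y_i$, where $\xi_i=(\xi_{i\mu})_\mu$ and
$$\Delta_i=m_t^{-1}\sum_{k\in N(i)\cap V_t}w_{ki}(x_k)\,x_k .$$
Given the earlier rounds, the summands are independent. Their entries are at most $d^{0.6}/m_t=o(1)$. By Lemma 4.1(ii), the variances in each coordinate sum to at most $K(d/m_t)^2\le Kt^4$. Expanding fourth moments gives $\mathbb E\|\Delta_i-\mathbb E\Delta_i\|_{(4)}\le Kt^2$.

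A functional of norm one for $\|\cdot\|_{(4)}$ has Euclidean norm at most $p^{-1/4}$. So in Talagrand's inequality $\sigma^2=O(d^{0.7}/m_t)$. Taking $u=d^{0.1}$ shows that $\|\Delta_i-\mathbb E\Delta_i\|_{(4)}\le Kt^2$ w.o.p.

*The invariant.* There are between $m_t$ and $4m_t$ summands, and each has $\xi_i\circ A_i^{(k)}\ge D_i\ge0$. For large $M$, (4) and the fluctuation bound give
$$\xi_i\circ\Delta_i\ge D_i-|z|-|z'|,\qquad \|z\|_{(2)}\le\tfrac14,\quad \|z'\|_{(4)}\le Kt^2 .$$
Put $\tau_t=4K^2t^4$ and $\ell_{t+1}=\ell_t-\tau_te_t$. The new stabilities satisfy
$$(\ell_{t+1}-y_i)_+\le e_t\big(|z|+(|z'|-\tau_t)_+\big).$$
The right side has $\|\cdot\|_{(2)}$-norm at most $e_t/2$, so (3) is maintained.

Choose $e_1$ so small that $\sum_t\tau_te_t\le1/2$. After round $R$, every stability on $V_0$ is at least $1/2-\sqrt p\,e_1/d>0$. Smaller values of $\alpha$ follow by discarding configurations. Together with Theorem 3.3, this proves the main result.

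> **Theorem 4.3.** Consider a homogeneous family with $\log n=d^{o(1)}$, and let $\alpha_c$ be given by (1). If $\alpha<\alpha_c$, a consistent system exists w.o.p., even with zero thresholds. If $\alpha>\alpha_c$, w.o.p. none exists.

The log-pseudolikelihood of an Ising model on $G$ is $-\sum_{i,\mu}\log(1+e^{-2y_{i\mu}})$. Below $\alpha_c$, its supremum is $0$ and is not attained. Above $\alpha_c$, Theorem 3.3 shows that it tends to $-\infty$ as $\|(J,\theta)\|\to\infty$.

> **Corollary 4.3.1.** For uniform data, the maximum pseudolikelihood estimate on $G$ exists w.o.p. if $\alpha>\alpha_c$, and fails to exist w.o.p. if $\alpha<\alpha_c$.

For a separate logistic regression at each vertex, the corresponding threshold is $2$ [2, 3].

## 5 Exact Capacities for Special Classes

> **Lemma 5.1.** Let $\alpha>1$.
>
> (i) For $\alpha\le2$, every homogeneous family has $\rho\ge1/(1+\alpha)+c$, where $c>0$ is absolute.
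>
> (ii) If all codegrees are $o(d)$, then $\rho=2/(2\alpha+1)$.
>
> (iii) For cliques, $\rho=1/\alpha$.
>
> (iv) For $K_{d,d}$, $\ \rho=\frac2\alpha\,\mathbb E\frac{\omega\omega'}{\omega+\omega'}$, where $\omega,\omega'$ are independent Marchenko–Pastur variables of mean $1$ and variance $1/\alpha$.

We have $\rho_c\to1/2$ as $\alpha\downarrow1$, and $\rho\le1/\alpha$ always. Substituting Lemma 5.1 into (1) gives the next theorem. The decimals are numerical evaluations of the stated equations.

> **Theorem 5.2.**
>
> (i) If all codegrees are $o(d)$, then $\alpha_c=1/(2\Phi(-a))\approx1.278$, where $a$ solves $\varphi(a)=a(2-\Phi(a))$.
>
> (ii) For $K_{d,d}$, the graph of Kosko's bidirectional memory [12], $\alpha_c\approx1.20$ is the root of $\frac2\alpha\mathbb E\frac{\omega\omega'}{\omega+\omega'}=\rho_c(\alpha)$.
>
> (iii) Every homogeneous family has $1+c\le\alpha_c\le1/(2\Phi(-a))\approx1.632$, where $a\Phi(a)=\varphi(a)$ and $c>0$ is absolute. Cliques attain the upper bound.

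**Remark.** The calculation in [6] takes $d$ of order $\log n$, which Theorem 4.3 does not cover. The constant in (i) is still the threshold for approximate storage there, and indeed for any $d\to\infty$. The reason is that the certificates of Lemma 3.2 depend only on $\pi$ and $\alpha$.

To be precise, let $L_K$ be the expected minimum of $\|(1-BJ)_+\|_2^2/(np)$ over $\|J\|_2^2\le K|E|$.

- Below the threshold, $\lim_{K\to\infty}\limsup L_K=0$. Take $J=B^*h$ from Lemma 3.2(i) when it meets the norm bound, and $J=0$ otherwise.
- Above the threshold, $\liminf L_K\ge c>0$ for every $K$. This follows from Lemma 3.2(ii), Cauchy–Schwarz and the inequality $\|\lambda\|_2\|(1-BJ)_+\|_2\ge np-\|B^*\lambda\|_2\|J\|_2$.

## 6 Conclusion and Future Work

The capacity of an undirected threshold system depends on its topology. For homogeneous graphs, one least-squares value captures that dependence.

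Three questions remain open. The first is whether $K_{d,d}$ has the smallest capacity among homogeneous families. The second is whether exact storage holds whenever $d/\log n\to\infty$. The third is to prove the predictions of [6] for positive margins and partially symmetric weights.

# Appendix

## A Additional Material for Section 2

### A.1 Proof of Lemma 2.1

Work on the event $\|H\|\le C\sqrt d$. Deleting the $\eta d$ largest entries of any vector $z$ leaves Euclidean norm at most $\|z\|_1/\sqrt{\eta d}$.

(i) For a fixed unit vector $v$, the Paley–Zygmund and Chernoff inequalities give $\|(Hv)_+\|_1\ge cd$, except with probability $e^{-cd}$. The map $v\mapsto\|(Hv)_+\|_1$ is $Cd$-Lipschitz. At any fixed mesh, the unit vectors with at most $\eta d$ nonzero entries have a net of size $e^{O(\eta\log(1/\eta))d}$. So for small $\eta$ the bound holds, with $c/2$, for all these vectors. Now split a general $v$ into its $\eta d$ largest entries and the rest.

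(ii) For small $\eta$, a union bound shows that every matrix obtained by deleting $\eta d$ rows of $H$ has least singular value at least $c\sqrt d$. Delete the rows where $|Hv|$ is largest. This gives $c\sqrt d\,\|v\|_2\le\|Hv\|_1/\sqrt{\eta d}$. ∎

## B Additional Material for Section 3

### B.1 Rooted Polynomials

A **node** is a vertex or an index $\mu\in[p]$. A multilinear monomial in the $\xi_{i\mu}$ is a bipartite graph $S$ on the nodes. It *contains* the nodes of positive degree. Multiplying monomials takes symmetric differences. All polynomials below have bounded degree, and constants may depend on that bound.

For a set $U$ of nodes, let $F^U$ be the part of $F$ whose monomials contain all of $U$. For a pair $\mathcal R$ of **roots**, define
$$[F]_{\mathcal R}=\max_{U\cap\mathcal R=\emptyset}d^{|U|/2}\|F^U\|_{L^2}.$$
This norm dominates the $L^2$ norm and is monotone in the absolute values of the coefficients. Each monomial contains boundedly many nodes, so
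$$\Big\|\sum_vH_v\Big\|_{L^2}^2\le C\sum_v\|H_v\|_{L^2}^2\quad\text{if every monomial of } H_v \text{ contains } v.\tag{5}$$

A pair of monomials $(S,S')$ is a **collision** if some non-root node is contained in each of $S$, $S'$ and $S\triangle S'$.

**Claim 1.** $[FF']\le C[F][F']$. The collisions contribute a polynomial of norm at most $Cd^{-1/2}[F][F']$.

*Proof.* We may assume nonnegative coefficients and $[F]=[F']=1$. Coefficientwise,
$$(FF')^U\le\sum_{U_1\sqcup U_2=U}F^{U_1}F'^{U_2}.$$
Hypercontractivity gives the first bound. By (5), the corresponding squared $L^2$ norm for the collisions is at most
$$C\sum_{U_1\sqcup U_2=U}\ \sum_{v\notin\mathcal R}\|F^{U_1\cup v}\|_{L^2}^2\,\|F'^{U_2\cup v}\|_{L^2}^2 .$$
Each of the boundedly many terms with $v\in U$ is at most $d^{-|U|-1}$. For $v\notin U$, the second factor is at most $d^{-|U_2|-1}$, and the first factors sum to at most $Cd^{-|U_1|}$. ∎

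Write $\hat h_{i\mu}=\xi_{i\mu}h_{i\mu}$. In terms of $\hat h$, the map $B$ and each of the two halves of $B^*$ have the form
$$F=d^{-1/2}\sum_{v}F_v\,\xi_{vw}.\tag{6}$$
Here $v$ ranges over $O(d)$ nodes, $F_v$ has roots $\{r,v\}$, and $F$ has roots $\{r,w\}$. Thus one root moves from $v$ to $w$. For a monomial $S$ of $F_v$, the move is:

- **forward** if $S$ does not contain $w$, so that a pendant edge is added;
- **backward** if $vw$ is the only edge of $S$ at $v$, so that this edge is removed.

**Claim 2.** If all $[F_v]\le1$, the forward and backward parts of (6) have norm $O(1)$. The remainder has norm $O(d^{-1/2})$.

*Proof.* Unless the move is backward, the new monomial contains $v$. By (5), the forward part satisfies
$$\|F^U\|_{L^2}^2\le\frac Cd\sum_v\|F_v^{U\setminus v}\|_{L^2}^2\le Cd^{-|U|}.$$
For the remainder, $S$ also contains $w$, which gains a factor $1/d$ in the same estimate. For the backward part, the triangle inequality gives
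$$\|F^U\|_{L^2}\le d^{-1/2}\sum_{v\notin U}\|F_v^{U\cup w}\|_{L^2}\le Cd^{-|U|/2}.\qquad∎$$

A **branch** of $S$ is a connected component of $S$ minus the roots, together with its edges to the roots. Call $S$ **tied** if each of its edges lies on a simple path in $S$ between the roots. Call a polynomial **tame** if it has norm $O(1)$ and its untied part has norm $O(d^{-1/2})$.

If $(S,S')$ is not a collision, every shared non-root node has the same edges in both. By connectivity,
$$\text{a branch of } S \text{ and a branch of } S' \text{ are equal or share only roots.}\tag{7}$$
By Claim 1, products of tame polynomials with the same roots are therefore tame.

For an expression $h$, every monomial of $\hat h_{i\mu}$ or $(B^*h)_{ij}$ has odd degree at the two roots and even degree elsewhere. In particular it is nonempty. Forward and backward moves keep a nonempty tied monomial tied. By induction, $h_{i\mu}$, $\hat h_{i\mu}$ and $(B^*h)_{ij}$ are all tame. This uses only that the degrees are $O(d)$.

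**Claim 3.** Let $F_v$ be tame with roots $\{r,v\}$, for $\Theta(d)$ nodes $v$. Their average has mean $O(1)$ and variance $O(1/d)$. It is within $d^{-1/4}$ of its mean w.o.p.

*Proof.* Every nonconstant tied monomial of $F_v$ contains $v$. Apply (5) to these, the triangle inequality to the untied parts, and then hypercontractivity. ∎

### B.2 Proof of Lemma 3.1

By linearity, assume $h$ uses only products and $T$. Then $h_{i\mu}$ is a finite sum of terms. Each term is a power of $d$ times a sum of monomials, taken over the homomorphisms of a rooted tree into $G$ and over several indices in $[p]$.

Sort the summands by which vertices and which indices coincide. Each coincidence type has expectation $0$ or $1$. So $\mathbb Eh_{i\mu}$ is a finite sum of nonnegative terms
$$(1+o(1))\,\alpha^l\,d^{\,s}\,\frac{\mathrm{inj}_i(F)}{d^{|V(F)|-1}},$$
where the triples $(F,l,s)$ do not depend on $G$. No exponent $s$ is positive, since otherwise the mean would be unbounded on $K_{d+1}$, contradicting tameness. Hence the mean converges as claimed.

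The same argument applies to $d^{-1}\sum_j(B^*h)_{ij}^2$. Its limit is identified by summing over $i$ and using $\|B^*h\|_2^2=\langle h,Th\rangle$. Also $\mathbb E\hat h_{i\mu}=0$, because no monomial is empty. Claim 3 finishes the proof. ∎

The same expansion shows that $\mathbb E(T^k)_{i\mu,i\mu}$ has a limit $t_k$, uniformly in $i$. Indeed, it consists of some of the coincidence types in $\mathbb E(T^k1)_{i\mu}$.

### B.3 Proof of Lemma 3.2

Let $\mathcal H$ be the Hilbert space obtained by completing the expressions under $\|\cdot\|_*$.

**The projection.** Apply Lemma 2.1 at every vertex. W.o.p., $B$ is injective and the spectrum of $T$ lies in $\Sigma=\{0\}\cup[c,C]$. Entries of expressions are bounded by $d^{O(1)}$, so the exceptional event does not affect limits.

It follows that $\|q(T)h\|_*\le\sup_\Sigma|q|\cdot\|h\|_*$ for every polynomial $q$. Thus $T$ extends to a self-adjoint operator on $\mathcal H$ with spectrum in $\Sigma$. Let $P$ be the projection onto its range.

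Take polynomials $q=\sum_k q_kz^k$ with $q(0)=0$ that tend to $1$ uniformly on $[c,C]$. They approximate the range projection both in $\mathcal H$ and at finite size. Therefore the limit defining $\rho$ exists, and
$$\rho=\langle1,P1\rangle_*,\qquad \sum_kq_kt_k\to\lim\frac{|E|}{np}=\delta.\tag{8}$$
Also $0<\rho<1$, because $\langle1,T1\rangle_*=2$ and $\rho\le1/\alpha$.

**Gaussian elements.** Call a polynomial with roots $\{i,\mu\}$ **prime** if it has norm $O(1)$ and each monomial is tied, has all degrees even and has exactly one branch. By parity, such a monomial is determined by its branch.

For primes $Z_1,\dots,Z_k$, let $Z_1\odot\dots\odot Z_k$ be the part of their product in which the $k$ branches share only roots. Up to norm $O(d^{-1/2})$,
$$Z_0\,(Z_1\odot\dots\odot Z_k)=Z_0\odot\dots\odot Z_k+\sum_{l=1}^k\mathbb E[Z_0Z_l]\bigodot_{l'\ne0,l}Z_{l'} .$$
Indeed, Claim 1 removes the collisions. By (7), the new branch is then disjoint from the others or equal to one of them. In the second case, the requirement that it avoid the remaining branches changes the coefficient $\mathbb E[Z_0Z_l]$ by $O(1/d)$.

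This is the recursion that defines Wick (multivariate Hermite) products. The $\odot$-products have mean zero, so primes have Gaussian joint moments in the limit.

Let $\mathcal K$ be the space of expressions whose entries are prime up to norm $o(1)$, uniformly. Under $\mathcal E$, its elements have centered Gaussian joint moments. Hence $\mathcal H$ contains the $L^2$ space of the corresponding Gaussian family. That space is the orthogonal sum of the constants, the closure $\overline{\mathcal K}$, and the closed span $\mathcal W$ of the Wick products of degree at least two.

**Claim 4.** $P1-\rho\in\overline{\mathcal K}$, and $PX-\delta X\in\overline{\mathcal K}$ for all $X\in\mathcal W$.

*Proof.* By Claim 2, only forward and backward moves matter in computing $T^k$. Starting from the single edge $\hat1_{i\mu}=\xi_{i\mu}$, they produce simple paths between the roots. A single edge corresponds to a constant, and longer paths to primes. So $T^k1-\mathcal E(T^k1)\in\mathcal K$.

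Next let $X$ be a Wick product of degree at least two. Up to norm $o(1)$, each monomial $S$ of $\hat X_{j\nu}$ is tied and has at least two branches. Both $j$ and $\nu$ then have degree at least two, so no backward move removes an edge of $S$. After $2k$ moves, the monomial is $S$ with two disjoint paths attached, leading from $j$ and $\nu$ to the current roots $i$ and $\mu$.

If either path is nonempty, then $j$ or $\nu$ is no longer a root. That node joins all the old branches into one, so these terms form a prime.

If both paths are empty, then $(j,\nu)=(i,\mu)$ and we recover $S$. Its coefficient is multiplied by $d^{-k}$ times the number of move sequences that return. Such a sequence has $k$ forward moves, with $O(d)$ choices each, and $k$ backward moves, with $O(1)$ choices each. It depends on $S$ only in that forward moves must avoid the nodes of $S$. So the multiplier is independent of $S$, up to $O(1/d)$.

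To identify the multiplier, replace $\hat X_{j\nu}$ by fresh independent signs $\eta_{j\nu}$, viewed as edges of a second color that no move removes. Claim 2 and the count above are unchanged. The coefficient of $\eta_{i\mu}$ in the result is exactly $\mathbb E(T^k)_{i\mu,i\mu}$. Thus $T^kX-t_kX\in\mathcal K$. Now apply (8). ∎

**The iteration.** In case (i), let $(\Pi,\delta',\rho',\rho'_c,a')=(P,\delta,\rho,\rho_c,a)$. In case (ii), let it be $(I-P,\,1-\delta,\,1-\rho,\,1-\rho_c,\,-a)$. In both cases $\rho'>\rho'_c$ and $\Phi(a')=1-\delta'$.

By Claim 4, $Z_*=\Pi1-\rho'$ lies in $\overline{\mathcal K}$, and $Q=\Pi-\delta'$ maps $\mathcal W$ into $\overline{\mathcal K}$. Since $\Pi^2=\Pi$, for $X,X'\in\mathcal W$,
$$\|Z_*\|_*^2=\rho'(1-\rho'),\qquad \langle QX,QX'\rangle_*=\delta'(1-\delta')\langle X,X'\rangle_*,\qquad \langle QX,Z_*\rangle_*=0 .$$

Let $f(z)=\kappa+(z+a')_+$, with $\kappa$ chosen below. Let $f_k$ be its coefficients in the orthonormal Hermite basis, and let $f_{\ge2}(z)=f(z)-f_0-f_1z$. Put $s_\pm=\mathbb E(Z\pm a')_+$ for a standard normal $Z$. Gaussian integration gives
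$$f_0=\kappa+s_+,\qquad f_1=1-\delta',\qquad \frac{1-\rho'_c}{\rho'_c}=\frac{(1-\delta')s_-}{\delta's_+},$$
$$\sum_{k\ge2}f_k^2=\delta'(1-\delta')-s_+s_-,\qquad \sum_{k\ge2}kf_k^2=\delta'(1-\delta').$$
For a unit vector $Z\in\overline{\mathcal K}$, define
$$\Psi(Z)=\frac1{f_1}\Big(\frac{f_0}{\rho'}Z_*+\frac1{\delta'}\,Qf_{\ge2}(Z)\Big)\in\overline{\mathcal K}.$$
Then $\langle\Psi(Z),\Psi(Z')\rangle_*=\psi(\langle Z,Z'\rangle_*)$, where
$$\psi(q)=\frac1{f_1^2}\Big(f_0^2\,\frac{1-\rho'}{\rho'}+\frac{1-\delta'}{\delta'}\sum_{k\ge2}f_k^2q^k\Big).$$
The identities above give $\psi'(1)=1$. They also show that $\psi(1)=1$ exactly when
$$(\kappa+s_+)^2\,\frac{1-\rho'}{\rho'}=s_+^2\,\frac{1-\rho'_c}{\rho'_c}.$$
Since $\rho'>\rho'_c$, this equation has a solution $\kappa>0$. Fix it. Now $\Psi$ preserves the unit sphere, and strict convexity gives $\psi(q)>q$ on $[0,1)$.

Let $Z_0=Z_*/\|Z_*\|_*$ and $Z_{l+1}=\Psi(Z_l)$. The numbers $\langle Z_l,Z_{l+1}\rangle_*$ start positive and are iterates of $\psi$. So they tend to $1$. Moreover,
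$$\Pi\Big(\frac{f_0}{\rho'}+\frac{f_{\ge2}(Z_l)}{\delta'}\Big)=f(Z_l)+f_1(Z_{l+1}-Z_l).$$
Thus the distance from $f(Z_l)/\kappa$ to the range of $\Pi$ tends to zero, while its norm does not depend on $l$.

Finally, $f/\kappa-1$ is nonnegative. Approximate its square root by a polynomial in Gaussian $L^4$, and approximate $Z_l$ by an element of $\mathcal K$. This gives expressions $1+g\circ g$ of bounded norm that are arbitrarily close to the range of $\Pi$. In case (i), that range is the closure of $\{Th\}$. In case (ii), it is the kernel of $T$. ∎

## C Additional Material for Section 4

### C.1 Proof of Lemma 4.1

Take $h$ from Lemma 3.2(i) for the ratio $\alpha/(1-\gamma)$. Evaluate $J^{(k)}=B^*h$ on $G[V_0\cup\{k\}]$, and put $W_{ki}=((1-\gamma)d)^{-1/2}J^{(k)}_{ki}$.

(i) The first bound is (2). The second is Claim 3 for $(J^{(k)}_{ki})^4$, averaged over $i$. The third is hypercontractivity.

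(ii) Apply Claim 3 to $(J^{(k)}_{ki})^2$, averaged over $k$. Taking the conditional expectation given $\Xi_0$ preserves the mean and increases neither the degree nor the variance. This gives the first bound.

The polynomial $\mathbb E_x[J^{(k)}_{ki}x_\mu]$ consists of the monomials whose only edge at $k$ is $k\mu$, with that edge removed. These monomials contain $\mu$, so changing the roots to $\{i,\mu\}$ gains a factor $O(d^{-1/2})$ in norm. Tied monomials remain tied. Hence the $\mu$-th entry of $\Gamma_{ki}$ is tame. Apply Claim 3 to its fourth power. ∎

### C.2 Proof of Lemma 4.2

(i) We first show that $z=\Xi_k(x_k\circ u)$ has $\|z\|_1\ge cd$ for every unit vector $u\ge0$. If $\|u\|_1\le c_0\sqrt d$, with $c_0$ small, this is Lemma 2.1(i).

Otherwise, take $W$ from Lemma 4.1 with an accuracy that depends only on $c_0$ and $\alpha$. Then
$$\tfrac12c_0\sqrt d\le\langle u,x_k\circ\Xi_k^\top W\rangle=\langle W,z\rangle\le\|W\|_4\|z\|_1^{1/2}\|z\|_2^{1/2}\le C\|z\|_1^{1/2},$$
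which proves the bound.

Put $\beta=\|b\|_2/(cd)$. For every $u\ge0$,
$$\max_{\|w\|_\infty\le\beta}\langle u,x_k\circ\Xi_k^\top w-b\rangle\ge0 .$$
By the minimax theorem, a single $w$ works for all $u$.

(ii) Fix $\mu$. Let $H$ have entries $\xi_{i\mu}\xi_{i\nu}$, for $i\in N_k$ and $\nu\ne\mu$. These are independent uniform signs. Let $D^\mu$ be column $\mu$ of $D$, and put $\beta=C_1\|D^\mu\|_2/\sqrt d$. By the minimax theorem,
$$\min_{z\in[0,\beta]^{N_k}}\|H^\top(D^\mu+z)\|_\infty=\max_{\|v\|_1\le1}\Big(\langle Hv,D^\mu\rangle-\beta\|(-Hv)_+\|_1\Big).$$
Lemma 2.1(i), applied to $-v$, gives
$$\langle Hv,D^\mu\rangle\le C\sqrt d\,\|v\|_2\|D^\mu\|_2\le C\|D^\mu\|_2\big(d^{-1/2}\|(-Hv)_+\|_1+1\big).$$
So for large $C_1$ the minimum is at most $C\|D^\mu\|_2$. For a minimizer $z$, set $A_{i\mu}=\xi_{i\mu}(D_{i\mu}+z_i)$. All three properties follow from $\sum_\mu\|D^\mu\|_2^2\le|N_k|\,p$. ∎

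## D Additional Material for Section 5

### D.1 Proof of Lemma 5.1

Let $u_0=1$. Let $v_{k+1}$ be the forward part of $B^*u_k$, and let $u_{k+1}$ be the forward part of $Bv_{k+1}$. Then $\hat u_k$ and $v_k$ are sums of paths, of lengths $2k+1$ and $2k$, with nonnegative coefficients. In particular, the $u_k$ are orthogonal. Identities below hold up to $o(1)$ in $L^2$.

For $k\ge1$, a backward move in either half of $B^*u_k$ undoes the last forward move, for $p-O(1)$ values of $\mu$. Hence
$$B^*u_0=v_1,\qquad B^*u_k=v_{k+1}+2\alpha v_k\quad(k\ge1).$$

**Part (i).** Directly, $T1=u_1+2$ and $\|u_1\|_*^2=4\alpha$. The element $h=1-T1/(2+2\alpha)$ is orthogonal to $T1$. So
$$\rho=\frac1{1+\alpha}+\|Ph\|_*^2\ge\frac1{1+\alpha}+\frac{\langle h,Th\rangle_*}{\|T\|}.$$
The degree-four part of $B^*h$ is $-v_2/(2+2\alpha)$. One half of $v_2$ already has second moment $4\alpha^2$. Hence $\langle h,Th\rangle_*\ge\alpha/(2(1+\alpha)^2)$. For $\alpha\le2$, the norm $\|T\|$ is bounded by an absolute constant.

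**Parts (ii) and (iii).** Consider the backward part of $(Bv_{k+1})_{i\mu}$, which deletes a neighbor $j$ of $i$. The half of $(v_{k+1})_{ij}$ built from $u_k$ at $i$ returns $u_k$. For $k=0$, and for all $k$ on a clique, the other half is identical.

Now suppose $k\ge1$ and all codegrees are $o(d)$. The other half consists of paths from $j$ that end in $x,\nu,i$, where $x\ne i$ is a neighbor of $j$ in $G$. After $j$ is deleted, each resulting monomial arises only from common neighbors of $i$ and $x$. By Cauchy–Schwarz, this half has squared $L^2$ norm at most
$$\frac{o(d)}d\sum_{j\in N(i)}\big\|(v_{k+1})_{ij}^{\{\mu\}}\big\|_{L^2}^2=o(1).$$

So $Bv_{k+1}=u_{k+1}+\beta_ku_k$. On cliques, every $\beta_k=2$. For small codegrees, $\beta_0=2$ and all other $\beta_k=1$. Therefore
$$Tu_0=u_1+\beta_0u_0,\qquad Tu_k=(u_{k+1}+\beta_ku_k)+2\alpha(u_k+\beta_{k-1}u_{k-1}).$$
By induction, each $u_k$ lies in $\mathcal H$, and each $u_{k+1}+\beta_ku_k$ lies in the range of $T$. Self-adjointness gives $\|u_{k+1}\|_*^2=2\alpha\beta_k\|u_k\|_*^2$.

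The vector $z=1-P1$ lies in the closed span of the $u_k$. It satisfies $\langle z,u_{k+1}\rangle_*=-\beta_k\langle z,u_k\rangle_*$ and $\langle z,u_0\rangle_*=\|z\|_*^2=1-\rho$. Parseval's identity yields
$$\frac1{1-\rho}=\sum_{k\ge0}\ \prod_{l<k}\frac{\beta_l}{2\alpha}.$$
The sum is $(2\alpha+1)/(2\alpha-1)$ for small codegrees and $\alpha/(\alpha-1)$ for cliques.

**Part (iv).** Let $X$ and $Y$ be the $d\times p$ data matrices of the two sides. Let their squared singular values be $p\omega_k$ and $p\omega'_l$, with right singular vectors $f_k$ and $g_l$. In the left singular bases, the minimization separates over the entries of $J$:
$$\min_J\ \|X-JY\|_F^2+\|Y-J^\top X\|_F^2=2dp-4p\sum_{k,l}\frac{\omega_k\omega'_l}{\omega_k+\omega'_l}\langle f_k,g_l\rangle^2 .$$
A uniformly random signed permutation of the columns of $Y$ preserves its law and its singular values. Averaging over it replaces $\langle f_k,g_l\rangle^2$ by $1/p$. Divide by $2dp$ and apply the Marchenko–Pastur law. ∎
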